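# Passive Sampling Matches Active Learning for Lipschitz Regression on Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost when a training set is selected from the features alone, before any label is seen. We answer this for Lipschitz regression on an arbitrary finite metric space, under any $L_p$ error with $p<\infty$. Suppose the labels have Gaussian noise of standard deviation $\sigma$. Then a passive design with $C(p,\varepsilon)\,b\log(2+1/\sigma)$ labels attains $1+\varepsilon$ times the minimax risk of active learning with $b$ labels. The constant does not depend on the dimension, the density or the size of the pool, and the factor $\log(1/\sigma)$ is necessary. For arbitrary labels, $\mathrm{poly}(1/\varepsilon)\,n$ passive labels do as well, up to a factor $1+\varepsilon$, as the best $n$-bit description of a Lipschitz function. For the mean absolute error, an explicit polynomial-time selection rule achieves this under bounded label uncertainty, with a logarithmic overhead. The proofs superpose independent copies of the residual into a single Lipschitz function, which turns rare large errors into typical ones.

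## 1 Introduction

Labels obtained from simulations or experiments are expensive, so one wants to buy them once and use them for many models. This favors passive, model-agnostic selection. For the maximum error of Lipschitz regression, the relevant quantity is the fill distance, which Farthest Point Sampling (FPS) nearly minimizes (Climaco & Garcke, 2023).

For the mean error, Climaco & Garcke (2025) propose Density-Aware FPS (DA-FPS), a greedy rule that targets an upper bound on that error. Their work raises a basic question. On a given pool of high-dimensional data, can any passive rule compete with the best learner that sees the labels as it goes?

Convergence rates do not settle this. In dimension $m$ the error decays like $b^{-1/(m+2)}$, so a factor of two in the error can be worth $2^{m}$ in labels. Moreover, the density of a pool and its intrinsic dimension may vary from place to place.

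We prove that the answer is yes on every pool, with error factor $1+\varepsilon$. The only advantage left to an active learner is a factor in the budget of the order of the number of significant bits in a label. We show that this advantage does occur. We also bound the error of passive sampling by the entropy numbers of the Lipschitz class, with no assumption on the labels beyond boundedness.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main bounds. Section 5 describes the sampling procedures, Section 6 gives two examples, and Section 7 contains the central estimate. Section 8 concludes. All proofs are in the appendices.

## 2 Related work

**Geometric selection.** Fill distance criteria were studied by Sener & Savarese (2018) and Climaco & Garcke (2023; 2025). Clustering followed by distance-weighted sampling is standard for coresets (Feldman & Langberg, 2011), and Axiotis et al. (2024) use it for data selection. These works bound errors by geometric costs. In high dimension such costs can far exceed the minimax risk (Section 6).

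**Active versus passive learning.** The closest result we know is that of Castro et al. (2005): active sampling does not improve the minimax rate for Hölder functions on a cube of fixed dimension. For deterministic algorithms on convex symmetric classes, adaption gains at most a constant factor (Bakhvalov, 1971). This fails for randomized algorithms, where the gain can be polynomial (Heinrich, 2024; Kunsch et al., 2024). See Krieg et al. (2026) for recent general bounds with linear measurements.

**Sampling and entropy.** Learning from a fixed distribution is classically controlled by covering numbers (Benedek & Itai, 1991; Yang & Barron, 1999). Given a net of $2^n$ functions of radius $e$, the sample size in those bounds grows polynomially in $1/e$. For linear spaces, importance sampling gives relative error with a number of labels linear in the dimension (Chen & Price, 2019). Theorem 4.2 is an analogue for Lipschitz classes, with entropy in place of dimension. Krieg & Ullrich (2026, Section 5.2) survey bounds on sampling numbers by entropy numbers.

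**Borrowed tools.** Our envelope is a truncated max-stable process (de Haan, 1984). Sampling a random number of points to remove dependence is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Writing a loss as a mixture of threshold losses is also standard (Ehm et al., 2016). Other tools are credited where they are used. The new step is to use closure under maxima to transfer learnability from the envelope back to a single function.

## 3 Problem definition

A *pool* is a metric space $(\mathcal X,d)$ with $N<\infty$ points and a probability measure $\mu$, all known to the learner. Let
$$\mathcal F=\{f:\mathcal X\to[-1,1]\ :\ |f(x)-f(x')|\le d(x,x')\ \text{for all }x,x'\}.$$
Other Lipschitz constants, and Hölder exponents below one, can be absorbed into $d$. We assume $d\le2$, since truncating $d$ does not change $\mathcal F$.

Fix $p\in[1,\infty)$. We write $\|\cdot\|$ for the norm of $L_p(\mu)$, and $\|h\|_*=(\mathbb E\|h\|^p)^{1/p}$ for a random function $h$. The cases $p=1,2$ give the mean absolute error and the root mean squared error. Logarithms and mutual information are in base 2. Constants $C,c$ depend only on $p$ unless stated otherwise.

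An *active* learner chooses each query using the earlier answers. A *passive* learner chooses all its queries beforehand. Both may randomize and repeat points. Both output a function on $\mathcal X$, which we may clip to $[-1,1]$.

In the *Gaussian model*, a query at $x$ returns $f(x)$ plus fresh $\mathcal N(0,\sigma^2)$ noise. The risk of a learner is $\sup_{f\in\mathcal F}\|\hat f-f\|_*$. Its infima over active and passive learners with at most $b$ queries are $\mathcal R_{\rm act}(b,\sigma)$ and $\mathcal R_{\rm pas}(b,\sigma)$.

In the *agnostic model*, a query returns $y(x)$ for an arbitrary $y:\mathcal X\to[-1,1]$.

The *entropy number* $e_n$ is the least radius for which $2^n$ balls of $L_p(\mu)$ cover $\mathcal F$. It is the best worst-case error of a deterministic procedure that asks $n$ arbitrary, adaptive yes/no questions about $f$. Since $\mathcal F$ contains the constants in $[-1,1]$, we have $e_n\ge2^{-n}>0$.

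## 4 Bounds for the expected prediction error

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there is $C(p,\varepsilon)$ such that, for every pool, every $\sigma>0$ and every $b\ge1$,*
$$\mathcal R_{\rm pas}(B,\sigma)\le(1+\varepsilon)\,\mathcal R_{\rm act}(b,\sigma)\qquad\text{whenever}\quad B\ge C(p,\varepsilon)\,b\log(2+1/\sigma).$$

At a fixed noise level, the two budgets thus differ by a factor that is the same for all pools and all accuracies. The proof is in Appendix D.

**Theorem 4.2.** *For every pool, $n\ge1$ and $\varepsilon\in(0,1)$, some passive learner with at most $(2/\varepsilon)^Cn$ queries satisfies, for every $y:\mathcal X\to[-1,1]$,*
$$\|\hat y-y\|_*\le(1+\varepsilon)\Big(e_n+\min_{f\in\mathcal F}\|y-f\|\Big).$$

The budget contains no factor depending on $e_n$ or $N$. The labels are also reusable. If any model class is fitted to $\hat y$ on the pool, the fitted model has error at most the best in that class plus $2\|\hat y-y\|$. The proof is in Appendix C.

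**Theorem 4.3.** *For every $\rho>0$ there are $c,\sigma_0>0$, depending on $\rho$ and $p$, such that for every $\sigma\le\sigma_0$ some pool and some $b\ge1$ satisfy*
$$\mathcal R_{\rm act}(b,\sigma)\le\rho,\qquad \mathcal R_{\rm pas}(B,\sigma)\ge\tfrac1{64}\quad\text{for all }B\le c\,b\log(1/\sigma).$$

Hence the logarithm in Theorem 4.1 cannot be replaced by $o(\log(1/\sigma))$, even if $1+\varepsilon$ is replaced by an arbitrary constant. The proof is in Appendix E.

## 5 Residual-density sampling

### 5.1 The sampling density

By the minimax theorem, it suffices to design a passive learner for each prior on $f$. Let $D$ be the data collected so far, and put
$$\bar f=\mathbb E[f\mid D],\quad g=f-\bar f,\quad a(x)=(\mathbb E|g(x)|^p)^{1/p},\quad R=\|a\|,\quad \nu(x)=\frac{\mu(x)a(x)^p}{R^p}.\tag{1}$$

The procedure works in rounds. Each round draws points from $\nu$, adds their labels to $D$, and recomputes (1). Under Gaussian noise we stratify by the size of $a$ and repeat queries where $a<\sigma$.

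Like the score of DA-FPS, $\nu$ multiplies the data density by a measure of uncertainty. The expectation defining $a$ also averages over $D$. So $\nu$ does not depend on the observed labels, and all rounds can be drawn in advance.

### 5.2 An explicit algorithm

For $p=1$ we can replace $a$ by a distance, at a logarithmic price.

> **Algorithm 1.** *Input:* a pool and a budget $b\ge2$.
> 1. Compute a constant-factor approximate minimizer $S_0$ of $\|d(\cdot,S)\|$ over $|S|\le b/2$, for example by the polynomial-time method of Mettu & Plaxton (2003).
> 2. Set $q(x)=\frac12\mu(x)\big(1+d(x,S_0)/\|d(\cdot,S_0)\|\big)$, or $q=\mu$ if the denominator vanishes.
> 3. Output $S_0$ and $\lceil b/2\rceil$ independent points drawn from $q$.

**Theorem 5.1.** *Let $p=1$, $n\ge1$, $\varepsilon\in(0,1)$, $\eta_0\ge0$ and $b\ge(2/\varepsilon)^Cn\log(2N)$. There is a reconstruction $\hat y$ from the labels selected by Algorithm 1 such that*
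$$\mathbb E\|\hat y-y\|\le(1+\varepsilon)(e_n+\eta_0).$$
*This holds for every random $y:\mathcal X\to[-1,1]$, independent of the selection, for which some $f\in\mathcal F$ satisfies $\mathbb E|y(x)-f(x)|\le\eta_0$ at every $x$.*

The condition on $y$ is the label uncertainty assumption of Climaco & Garcke (2025). The proof is in Appendix F.

## 6 Simple illustration

**Randomization is needed.** Let $p=1$ and take $\{0,1\}^m$ with the uniform measure and the normalized Hamming distance. Every $f\in\mathcal F$ has variance at most $1/(4m)$, so $e_n\le2^{-n}+1/(2\sqrt m)$. On the other hand, Hoeffding's inequality gives $\|d(\cdot,S)\|\ge1/8$ whenever $|S|\le e^{m/8}/2$. The functions $\pm d(\cdot,S)$ agree on $S$. So every deterministic rule, including DA-FPS with a fixed first point, has worst-case error at least $1/8$ up to an exponential budget.

**Entropy alone is not enough.** For uniform $\mu$, the $N$ indicators of single points are described exactly by $\log N$ bits. Yet every passive design with $N/2$ labels misses one of them with probability at least $1/2$. Errors that are large on a small set in an unknown place are the main obstacle. In a Lipschitz class, the maximum of many such functions is again in the class, so the entropy must account for all of them at once. The next section makes this precise.

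## 7 Analysis of one round

Let $f\in\mathcal F$, the data $D$, and a label function $Y:\mathcal X\to\mathbb R$ with $\|Y\|_*<\infty$ have an arbitrary joint law. Use the notation (1) and assume $R>0$. Put
$$\omega(dt)=p|t|^{p-1}dt,\qquad [s]_t=\mathbf 1\{s/t>1\},\qquad\text{so that}\quad\int[s]_t\,\omega(dt)=|s|^p.$$

Fix $M>0$. Let $(t_i)$ be a Poisson process on $\{|t|>M\}$ with intensity $\omega$. Mark its points with independent copies $(f_i,D_i,Y_i)$ of $(f,D,Y)$, with residuals $g_i$. The *envelope* and its level indicator are
$$A(x)=\sup_i\big(g_i(x)/t_i\big)_+,\qquad Z(x)=\mathbf 1\{A(x)\le a(x)\}.$$
A supremum preserves Lipschitz constants, so
$$A\in(2/M)\,\mathcal F.\tag{2}$$

Let $(\mathcal X_k)$ be a partition of $\mathcal X$, let $I_k\ge0$, and let $0<\gamma\le2^{-p-2}$. We assume that two descriptions of bounded information exist.

- **(H1)** For each $k$ there are a random function $V_k$ on $\mathcal X_k$ and a random set $E_k\subset\mathcal X_k$, jointly distributed with $(f,D)$, such that $I(V_k;f\mid D)\le I_k$.
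- **(H2)** For each $k$ there is a random $\hat Z_k:\mathcal X_k\to\{0,1\}$, jointly distributed with $A$, such that $I(\hat Z_k;A)\le I_k$. Moreover, $\sum_k\sum_{x\in\mathcal X_k}\nu(x)\,\mathbb P(\hat Z_k(x)\ne Z(x))\le\gamma$.

We generate these objects from $(f,D)$ and from $A$, respectively, using independent randomness. Write $V$ and $E$ for the function and the set assembled over all blocks. They appear only in the analysis. Define
$$\alpha=\big\||Y-f|+|f-V|\mathbf 1_{E^c}\big\|_*,\qquad\beta=M\|a\mathbf 1_E\|_*,\qquad W=R+\alpha+\beta.$$

**Proposition 7.1.** *Let $T_k=\lfloor(1+M^p)I_k/\gamma\rfloor$. Let $S_k$ consist of independent points drawn from $\nu(\cdot\mid\mathcal X_k)$, their number being uniform on $\{0,\dots,T_k\}$. If $\nu(\mathcal X_k)=0$, let $S_k$ be empty. Then some predictor $\hat Y$, based on $D$ and the values of $Y$ on the sets $S_k$, satisfies*
$$\|Y-\hat Y\|_*^p\le\alpha^p+C\big(\beta+\gamma^{1/(p+2)}W\big)W^{p-1}.$$

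With small $M$, the proposition halves the residual. With large $M$, (2) makes the envelope cheap to describe accurately, and the samples predict almost as well as $V$ does. This is the source of the factor $1+\varepsilon$. The proof is in Appendix B.

## 8 Conclusion

For worst-case Lipschitz regression, the largest saving of active over passive sampling is of order $\log(2+1/\sigma)$, uniformly over all pools.

The designs of Theorems 4.1 and 4.2 come from a minimax argument, and we do not claim that they can be computed efficiently. In Theorem 5.1 only the selection is shown to take polynomial time. The constant in Theorem 4.1 is exponential in a power of $1/\varepsilon$. Finally, the pool in Theorem 4.3 carries the $\ell_\infty$ metric, and we do not know whether the logarithm is needed for Euclidean pools.

## References

- T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*, 2016. arXiv:1309.3315.
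- K. Axiotis et al. Data-efficient learning via clustering-based sensitivity sampling: foundation models and beyond. *ICML*, 2024.
- N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.*, 1971.
- G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.
- R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.
- X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- P. Climaco and J. Garcke. On minimizing the training set fill distance in machine learning regression. arXiv preprint, 2023.
- P. Climaco and J. Garcke. Density-aware farthest point sampling. arXiv:2509.13213, 2025.
- L. de Haan. A spectral representation for max-stable processes. *Ann. Probab.*, 1984.
- K. Do Ba, P. Indyk, E. Price and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.
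- W. Ehm, T. Gneiting, A. Jordan and F. Krüger. Of quantiles and expectiles. *J. R. Stat. Soc. B*, 2016.
- D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- S. Heinrich. Randomized complexity of mean computation and the adaption problem. *J. Complexity*, 2024.
- P. Indyk, E. Price and D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
- D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization 2: non-symmetric convex sets. arXiv:2610.33733, 2026.
- D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. *Acta Numerica*, 2026.
- R. Kunsch, E. Novak and M. Wnuk. Randomized approximation of summable sequences: adaptive and non-adaptive. *J. Approx. Theory*, 2024.
- J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
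- R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
- G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- O. Sener and S. Savarese. Active learning for convolutional neural networks: a core-set approach. *ICLR*, 2018.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## Appendix A. Auxiliary facts

**Closure.** The class $\mathcal F$ is compact, convex, symmetric, and closed under pointwise suprema and infima. If $\varphi$ is a random element of $\lambda\mathcal F$, then its pointwise conditional means, conditional quantiles and $L_p$ norms lie in $\lambda\mathcal F$. In particular, $g,a\in2\mathcal F$. For any $D$-measurable function $h$, the triangle and Jensen inequalities give
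$$a(x)\le2\,(\mathbb E|f(x)-h(x)|^p)^{1/p}.\tag{3}$$

**Information.** If an observation identifies a uniform element of a finite set $P$ with probability at least $1/2$, then it carries at least $\frac12\log|P|-1$ bits (Fano's inequality). A sequence of $b$ possibly adaptive Gaussian answers, with means in $[-1,1]$ and variance $\sigma^2$, carries at most $\frac b2\log(1+\sigma^{-2})$ bits.

**Minimax.** Let $\mathcal U$ be a convex set of continuous functions on a compact metric space, and let $\mathcal P$ be a convex, weakly compact set of probability measures on it. By Sion (1958),
$$\inf_{u\in\mathcal U}\sup_{P\in\mathcal P}\int u\,dP=\sup_{P\in\mathcal P}\inf_{u\in\mathcal U}\int u\,dP.$$
We apply this to the expected losses of passive learners with a fixed budget and clipped outputs. These form a convex set, because learners can be mixed. They are continuous in the instance when the labels are seen through Gaussian noise.

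For $K\ge1$, let $h_K(r)$ be the logarithm of the largest size of an $r$-separated subset of $\{f\in\mathcal F:\|f\|\le Kr\}$.

**Lemma A.1.** *If $r_1,\dots,r_J>8e_n$ and $r_{j+1}\le r_j/2$, then $\sum_jh_K(r_j)\le n\lceil\log(8K+2)\rceil$.*

*Proof.* Split the scales into $\lceil\log(8K+2)\rceil$ subsequences with ratios at least $8K+2$. List one of them increasingly as $r'_0,r'_1,\dots$, with extremal separated sets $P_i$.

For $f_i\in P_i$, the sum $\sum_i2^{-i-1}f_i$ lies in $\mathcal F$. The numbers $s_i=2^{-i-1}r'_i$ satisfy $\sum_{l<i}s_l\le s_i/(4K)$. Two sums whose last differing index is $i$ are therefore at distance at least
$$s_i-2K\sum_{l<i}s_l\ \ge\ s_i/2\ \ge\ r'_0/4\ >\ 2e_n.$$
Hence $\prod_i|P_i|\le2^n$. ∎

## Appendix B. Proof of Proposition 7.1

Put $u=Y-\bar f$ and $v=V-\bar f$. Define
$$\chi_t(x)=\begin{cases}[v(x)]_t,&|t|\le Ma(x),\\ [g(x)]_t,&|t|>Ma(x).\end{cases}$$
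Let $\mathcal G_k$ be generated by $D$, $S_k$ and $Y|_{S_k}$. For $x\in\mathcal X_k$, set
$$\pi_t(x)=\mathbb E[\chi_t(x)\mid\mathcal G_k],\qquad\pi_t^+(x)=\mathbb E[\chi_t(x)\mid\mathcal G_k,Y(x)].$$
The first two steps prove
$$\Delta:=\sum_x\mu(x)\int\mathbb E\big(\pi^+_t(x)-\pi_t(x)\big)^2\,\omega(dt)\le32\gamma R^p.\tag{4}$$
Points with $\nu(x)=0$ contribute nothing to $\Delta$.

**Step 1: small thresholds.** Apply the chain rule to the labels at $T_k+1$ independent points drawn from $\nu(\cdot\mid\mathcal X_k)$. Given $D$, they carry at most $I_k$ bits about $V_k$. The size of $S_k$ is uniform, so averaging the terms of the chain rule gives
$$\sum_{x\in\mathcal X_k}\nu(x\mid\mathcal X_k)\,I(V_k;Y(x)\mid\mathcal G_k)\le\frac{I_k}{T_k+1}\le\frac\gamma{1+M^p}.$$
For $|t|\le Ma(x)$, the bit $\chi_t(x)$ is a function of $(V_k,D)$. Pinsker's inequality then gives
$$\mathbb E(\pi_t^+(x)-\pi_t(x))^2\le I(V_k;Y(x)\mid\mathcal G_k).$$
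These thresholds have $\omega$-measure $2M^pa(x)^p$, so they contribute at most $2\gamma R^p$ to $\Delta$.

**Step 2: large thresholds.** Use the same set $S_k$ for all copies in the Poisson process. Let $\mathcal H_k$ be generated by $S_k$ and $(t_i,D_i,Y_i|_{S_k})_i$. For a random variable $U$, put
$$P_xU=\mathbb E[U\mid\mathcal H_k,(Y_i(x))_i]-\mathbb E[U\mid\mathcal H_k].$$
The whole marked process carries at most $I_k$ bits about $\hat Z_k$. The argument of Step 1 therefore gives $\sum_x\nu(x\mid\mathcal X_k)\,\mathbb E(P_x\hat Z_k(x))^2\le\gamma$. Since $P_x$ is an orthogonal projection, (H2) yields
$$\sum_x\nu(x)\,\mathbb E(P_xZ(x))^2\le4\gamma.\tag{5}$$

Fix $x$ with $a=a(x)>0$ and condition on $S_k$. We have $Z(x)=\prod_i(1-[g_i(x)]_{t_ia})$, and the copies are independent. So the two conditional expectations in $P_xZ(x)$ are
$$\prod_i(1-\pi^{+}_{t_ia,i})\qquad\text{and}\qquad\prod_i(1-\pi_{t_ia,i}),$$
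where the second subscript indicates the copy.

Let $J_1,J_2,J_2^+$ be the integrals of $\mathbb E\pi_{ta}$, $\mathbb E\pi_{ta}^2$ and $\mathbb E(\pi^+_{ta})^2$ against $\omega$ over $\{|t|>M\}$. Then $J_1\le\mathbb E|g(x)|^p/a^p=1$, and $\mathbb E\pi^+_{ta}=\mathbb E\pi_{ta}$. Applying the Poisson generating functional to the squares of the two products gives
$$\mathbb E(P_xZ(x))^2=e^{-2J_1+J_2^+}-e^{-2J_1+J_2}\ge e^{-2}(J_2^+-J_2)=\frac{e^{-2}}{a^p}\int_{|t|>Ma}\mathbb E(\pi_t^+-\pi_t)^2\,\omega(dt).$$
Average over $S_k$ and use (5). The large thresholds contribute at most $4e^2\gamma R^p$, which proves (4).

**Step 3: from thresholds to a predictor.** We now suppress $x$. For a family $\psi=(\psi_t)$ with values in $[0,1]$, define
$$\ell(u,\psi)=\int p|u-t|^{p-1}\big|\psi_t-[u]_t\big|\,dt=|u|^p-\int\kappa(u,t)\,\psi_t\,dt,$$
where $\kappa(u,t)=p|u-t|^{p-1}\operatorname{sgn}(t)\operatorname{sgn}(u-t)$. For real $h$ we have $\ell(u,[h])=|u-h|^p$.

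The function $t\mapsto\mathbb E[\,|u-t|^{p-1}\operatorname{sgn}(u-t)\mid\mathcal G_k]$ is nonincreasing. Let $h$ be the infimum of the points where it is nonpositive. For almost every $t$, the choice $\psi_t=[h]_t$ maximizes $\psi_t\,\mathbb E[\kappa(u,t)\mid\mathcal G_k]$. Thus $\hat Y=\bar f+h$ satisfies
$$\mathbb E|Y-\hat Y|^p\le\mathbb E\ell(u,\pi)=\mathbb E\ell(u,\chi)+\mathbb E\int\kappa_0(u,t)(\pi^+_t-\pi_t)\,dt,\tag{6}$$
where $\kappa_0(u,t)=\kappa(u,t)-\kappa(0,t)$. The equality holds because $u$ is determined by $(\mathcal G_k,Y(x))$ and $\mathbb E(\pi_t^+-\pi_t)=0$.

**Step 4: the two terms of (6).** The bits $\chi_t$ and $[u]_t$ can differ only on the interval spanned by $u,g,v$. Hence $\ell(u,\chi)\le(|u-g|+|g-v|)^p$. On $E$ we use instead
$$\ell(u,\chi)\le|u-g|^p+2pMa(|u|+Ma)^{p-1}.$$
Since $\|u\|_*\le R+\alpha$, Hölder's inequality bounds the $\mu$-average of the first term of (6) by $\alpha^p+2p\beta W^{p-1}$.

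For the second term, let $\tau=\gamma^{1/(p+2)}\le1/2$ and consider three ranges of $t$.

- If $|t|\le\tau|u|$, then $|\kappa_0|\le C|u|^{p-1}$. This range contributes at most $C\tau W^p$.
- If $|t|\ge|u|/\tau$, then $|\kappa_0|\le C\tau|t|^{p-1}$. We have $\mathbb E|\pi_t^+-\pi_t|\le2\mathbb E\chi_t$ and $\int\chi_t\,\omega(dt)\le|g|^p+\min(|v|,Ma)^p$. Also $\|\min(|v|,Ma)\|_*\le W$. So this range contributes at most $C\tau W^p$.
- On the remaining range, $\int\kappa_0^2\,|t|^{1-p}dt\le C\tau^{-p}|u|^p$. By the Cauchy–Schwarz inequality and (4), it contributes at most $C\tau^{-p/2}\gamma^{1/2}W^p=C\tau W^p$.

Adding these bounds proves the proposition. ∎

## Appendix C. Proof of Theorem 4.2

We first explain how to obtain (H2). For $a(x)>0$, counting the expected number of Poisson points gives
$$\mathbb P(A(x)>sa(x))\le s^{-p},\qquad\mathbb P\big(|A(x)-a(x)|\le\eta a(x)\big)\le(1-\eta)^{-p}-(1+\eta)^{-p}\le C\eta\tag{7}$$
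for $s>0$ and $\eta\le1/2$. If $a(x)=0$, then $A(x)=0$ almost surely.

Let $A^\circ$ be either $A$ or $\min(A,2a)$. Let $\hat A$ be a random function on some $\mathcal X'\subset\mathcal X$, let $E'$ be a random set, and put $\hat Z=\mathbf 1\{\hat A\le a\}$. If $\hat Z(x)\ne Z(x)$, then $|A-a|\le\eta a$ or $|\hat A-A^\circ|>\eta a$ at $x$. By Markov's inequality,
$$\sum_{x\in\mathcal X'}\nu(x)\mathbb P(\hat Z(x)\ne Z(x))\le C\eta+\max_x\mathbb P(x\in E')+\Big(\frac{\|(\hat A-A^\circ)\mathbf 1_{\mathcal X'\setminus E'}\|_*}{\eta R}\Big)^p.\tag{8}$$

**Lemma C.1 (halving).** *There are $M_0,\gamma_0,c_0>0$ and $K\ge1$, depending only on $p$, such that the following hold with $M=M_0$.*

1. *If $\|Y-f\|_*\le R/16$ and (H2) holds with $\gamma=\gamma_0$, then one round gives $\|f-\hat Y\|_*\le3R/16$. The next value of $R$ is at most $R/2$.*
2. *Some function $\hat Z$ of $A$, taking at most $2^{h_K(c_0R)}$ values, satisfies $\sum_x\nu(x)\mathbb P(\hat Z(x)\ne Z(x))\le\gamma_0/2$.*

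*Proof.* For part 1, take $V=0$ and $E=\mathcal X$. Then $\alpha\le R/16$ and $\beta=M_0R$. For small $M_0\le1/2$ and small $\gamma_0$, Proposition 7.1 gives $\|Y-\hat Y\|_*\le R/8$. Now use the triangle inequality and (3).

For part 2, note that $(M_0/2)\min(A,2a)$ lies in $\mathcal F$ and has norm at most $M_0R$. Round it to a maximal $c_0R$-separated subset of this ball, and put $K=M_0/c_0$. After rescaling we obtain $\hat A$ within $2c_0R/M_0$ of $\min(A,2a)$. In (8), choose first $\eta$ and then $c_0$ small. ∎

**Lemma C.2.** *Let $(f,D,Y)$ have any law as in Section 7, and let $\rho^p\ge\mathbb E(e_n+\|Y-f\|)^p$. A passive procedure reading at most $(2/\varepsilon)^Cn$ further values of $Y$ achieves $\|\hat Y-Y\|_*\le(1+\varepsilon)\rho$. Each of its rounds samples from $\nu$ and has $R>\varepsilon\rho$.*

*Proof.* Use a single block, and put $C_1=\max(16,8/c_0)$. While $R>C_1\rho$, apply Lemma C.1. Such a round costs at most $Ch_K(c_0R)$ labels. By Lemma A.1, these rounds cost at most $Cn$ in total.

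If now $R\le\varepsilon\rho$, output $\bar f$. Otherwise perform one more round with
$$\gamma=(c\varepsilon)^{p+2},\qquad\eta=c\gamma,\qquad M=2/(\varepsilon\eta^2).$$
Fix an $e_n$-net of $\mathcal F$ with at most $2^n$ elements. Let $V$ be the element nearest to $f$, and let $E=\emptyset$. Let $\hat A$ be $2/M$ times the element nearest to $MA/2$.

By (2), $\|\hat A-A\|\le2e_n/M\le\eta^2R$. So (8) shows that (H1) and (H2) hold with information $n$, if $c$ is small. We have $\alpha\le\rho$, $\beta=0$ and $W\le(C_1+1)\rho$. Proposition 7.1 gives the claimed error, at a cost of at most $(1+M^p)n/\gamma$ labels. ∎

*Proof of Theorem 4.2.* The learner adds its own Gaussian noise to $y$, producing $Y$ with $\|Y-y\|_*\le\varepsilon e_n$. Take any prior on pairs $(f,y)\in\mathcal F\times[-1,1]^{\mathcal X}$, and put $\rho_0^p=\mathbb E(e_n+\|y-f\|)^p$. Lemma C.2 with $\rho=(1+\varepsilon)\rho_0$ gives $\|\hat y-y\|_*\le(1+4\varepsilon)\rho_0$. So the loss
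$$\mathbb E\|\hat y-y\|^p-(1+5\varepsilon)^p(e_n+\|y-f\|)^p$$
has Bayes value at most $-\varepsilon e_n^p<0$ for every prior. By the minimax theorem, one passive learner makes it negative for all $(f,y)$. Replace $\varepsilon$ by $\varepsilon/5$. ∎

## Appendix D. Proof of Theorem 4.1

Fix an active learner with $b$ queries and risk at most $\rho$. Put $n=\lceil b\log(1+\sigma^{-2})\rceil+2$. The learner identifies an element of any $5\rho$-separated subset of $\mathcal F$ with probability at least $1/2$. By Appendix A such a set has at most $2^n$ elements, so $e_n\le5\rho$.

Given a nonnegative $a\in2\mathcal F$, we use the blocks
$$\mathcal X_0=\{a>\sigma\},\qquad\mathcal X_k=\{2^{-k}\sigma<a\le2^{1-k}\sigma\}\quad(k\ge1).$$
On the remaining block $\{a=0\}$ we have $f=\bar f$ almost surely. There we set $Y=V=\bar f$ and make no queries.

For $x\in\mathcal X_k$, let $Y(x)$ be the average of $\lceil C4^k/\epsilon_1^2\rceil$ fresh answers. Then $\|Y-f\|_*\le\epsilon_1R$. So a round costs a constant times $\sum_k4^kI_k$ queries.

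The next lemma bounds this sum by using the active learner as an encoder. Its gluing step is in the spirit of the gentle partitions of unity of Lee & Naor (2005).

**Lemma D.1.** *Let $\delta\in(0,1/4)$ and $0<\lambda\le\Lambda$. Let $\varphi\in\mathcal F$ be random, let $D$ be side information, and let $\varphi_0$ be a $D$-measurable function. Suppose that*
$$\mathbb P\big(|\varphi(x)-\varphi_0(x)|>\lambda a(x)\big)\le\delta^2\quad\text{for all }x.$$
*Then there are $L=L(\delta,\Lambda)$ and pairs $(V_k,E_k)$, jointly distributed with $(\varphi,D)$, such that*
$$\mathbb P(x\in E)\le4\delta\ \text{ for all }x,\qquad\|(\varphi-V)\mathbf 1_{\{a>0\}\setminus E}\|_*\le(1+\delta)\rho.$$
*Moreover, the numbers $I_k=I(V_k;\varphi\mid D)$ satisfy*
$$I_k\le n,\qquad\sum_{k>L}4^kI_k\le L4^L\lambda^2b.$$

*Proof.* **Step 1: a Lipschitz band.** Let $q^-,q^+\in\mathcal F$ be the conditional $\delta$- and $(1-\delta)$-quantiles of $\varphi$ given $D$. The function $s=q^+-q^-+\lambda a$ is $(2+2\Lambda)$-Lipschitz.

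Fix $x$. By Markov's inequality, the conditional probability of $|\varphi(x)-\varphi_0(x)|>\lambda a(x)$ is below $\delta$ with probability at least $1-\delta$. In that case $s(x)\le3\lambda a(x)$.

On $\{s>0\}$ put $z=\max\{0,\log(\lambda\sigma/s)\}$. If $x\in\mathcal X_k$ and $s(x)\le3\lambda a(x)$, then $|z(x)-k|\le3$.

**Step 2: gluing independent copies.** Let $L_0=3(1+\Lambda)/\delta$ and $L=\lceil2(L_0+3)/\delta\rceil$. Draw $\theta$ uniformly from $[0,L)$, and let $U_j=[\theta+jL,\theta+(j+1)L)$ for $j\in\mathbb Z$. Define
$$\zeta_j(x)=\min\{1,\operatorname{dist}(z(x),\mathbb R\setminus U_j)/L_0\},$$
with $\zeta_j=0$ on $\{s=0\}$. At each point, at most one $\zeta_j$ is nonzero.

Take copies $\varphi^{(j)}$ of $\varphi$ that are independent given $D$. Let $\tilde\varphi^{(j)}\in\mathcal F$ be $\varphi^{(j)}$ clipped to $[q^-,q^+]$. Set
$$\Phi=q^-+\sum_j\zeta_j\,(\tilde\varphi^{(j)}-q^-).$$

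We claim that $\Phi\in(1+\delta)\mathcal F$. Clearly $|\Phi|\le1$. Take $x,x'$ with $s(x')\le s(x)$. Freezing all the weights at their values at $x$ gives a function $\Psi\in\mathcal F$ with $\Psi(x)=\Phi(x)$. If $s(x')=0$, then also $\Psi(x')=\Phi(x')$. Otherwise we use $\sum_j|\zeta_j(x)-\zeta_j(x')|\le|z(x)-z(x')|/L_0$ to get
$$|\Psi(x')-\Phi(x')|\le\frac{s(x')\,|z(x)-z(x')|}{L_0}\le\frac{(\log e)(s(x)-s(x'))}{L_0}\le\delta\,d(x,x').$$
This proves the claim.

**Step 3: the descriptions.** Run the active learner on $\Phi/(1+\delta)$, and let $V$ be $1+\delta$ times its output. Then $\|V-\Phi\|_*\le(1+\delta)\rho$. Let $j_k$ be the index with $k\in U_{j_k}$. On block $k$ we identify $\varphi$ with $\varphi^{(j_k)}$, and put
$$V_k=V|_{\mathcal X_k},\qquad E_k=\{x\in\mathcal X_k:\Phi(x)\ne\varphi^{(j_k)}(x)\}.$$
The error bound follows by summing over the blocks.

A point $x\in\mathcal X_k$ lies in $E_k$ only if $\varphi^{(j_k)}(x)$ is clipped, or $s(x)>3\lambda a(x)$, or $k$ is within $L_0+3$ of $\theta+L\mathbb Z$. These events have probabilities at most $2\delta$, $\delta$ and $\delta$.

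**Step 4: information.** Given $D$, the copy $\varphi^{(j_k)}$ is independent of $\theta$ and of the other copies. So $I_k$ is at most the information between this copy and the transcript, conditionally on $D$, $\theta$ and the other copies. (The transcript includes the learner's random seed.) In particular, $I_k\le n$.

Now let $k>L$, and let $N_k$ count the queries with $z(x)\in U_{j_k}$. Replacing $\tilde\varphi^{(j_k)}$ by $q^-$ changes $\Phi$ only at such points, and by at most $s(x)\le\lambda\sigma2^{L-k}$. After this replacement, the law of the transcript does not depend on $\varphi^{(j_k)}$.

Mutual information is at most the expected relative entropy to any such law. The chain rule for Gaussian answers therefore gives $I_k\le\lambda^24^{L-k}\,\mathbb EN_k$. Each $U_j$ contains $L$ integers, so $\sum_kN_k\le Lb$. ∎

*Proof of Theorem 4.1.* Fix a prior on $\mathcal F$. The procedure has two stages.

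**Halving stage.** Suppose that $R>C_2\rho$, where $C_2$ is chosen last. Use $M=M_0$ and $\epsilon_1=1/16$. Put $\lambda_0=C_3\rho/R$, which is at most $M_0/2$ if $C_2$ is large.

By (2) and (7), Lemma D.1 applies to $\varphi=\lambda_0A$ with no side information, $\varphi_0=0$, $\lambda=\lambda_0/\delta^2$ and $\Lambda=\delta^{-2}$. On the blocks $k>L$ use $\hat A=V/\lambda_0$. By (8), their total error in (H2) is at most
$$C\eta+4\delta+\big(2/(C_3\eta)\big)^p.$$
This is at most $\gamma_0/2$ for suitable constants $\eta,\delta,C_3$. On the blocks $k\le L$ use the description from Lemma C.1(2).

By Lemma C.1(1), the round halves $R$. It costs at most
$$C\big(h_K(c_0R)+b\rho^2/R^2\big)$$
queries. If $C_2\ge40/c_0$, then $c_0R>8e_n$. Lemma A.1 and a geometric series bound the cost of all these rounds by $C(n+b)$.

**Final stage.** If $R\le\rho$, output $\bar f$. Otherwise $\rho<R\le C_2\rho$. Choose $\gamma$ small in terms of $\varepsilon$, and put $\epsilon_1=\gamma$, $\eta=c\gamma$ and $M=4/\eta^2$. Choose $\delta\le\eta$ with $M(4\delta)^{1/p}\le\gamma$. We apply Lemma D.1 twice.

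- Take $\varphi=MA/2$, no side information, $\varphi_0=0$ and $\lambda=\Lambda=M/\delta^2$. Then $\hat A=2V/M$ has error at most $4\rho/M\le\eta^2R$ off the exceptional set. By (8), this gives (H2).
- Take $\varphi=f$, side information $D$, $\varphi_0=\bar f$ and $\lambda=\Lambda=\delta^{-2}$. The hypothesis holds by Markov's inequality. This gives (H1) with $\alpha\le\gamma R+(1+\delta)\rho$ and $\beta\le\gamma R$.

On each block use the larger of the two information bounds. For small $\gamma$, Proposition 7.1 yields $\|f-\hat Y\|_*\le(1+\varepsilon)\rho$, at a cost of $C(p,\varepsilon)(n+b)$ queries.

The total budget is at most $C(p,\varepsilon)\,b\log(2+1/\sigma)$, whatever the prior. Apply the minimax theorem and let $\rho\downarrow\mathcal R_{\rm act}(b,\sigma)$. ∎

## Appendix E. Proof of Theorem 4.3

The pool consists of the cell centers of a regular grid in $[0,1]^m$, with at least two cells per side. It carries the uniform measure and the $\ell_\infty$ distance. We take $m$ large in terms of $\rho$ and $\sigma$, and then take the grid fine enough.

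### E.1 Passive learners

We use the geometric superposition of Do Ba et al. (2010). Suppose that a passive learner with $B$ queries has risk at most $1/64$. Draw coordinates $i_1,\dots,i_L$ independently and uniformly, and put
$$f^{(k)}(x)=\tfrac12\sum_{j=k}^L32^{k-j}x_{i_j}\in\mathcal F.$$
Observe $f^{(1)}$ on the learner's design with noise level $\sigma32^{-L}$. Given $i_1,\dots,i_{k-1}$, we can subtract their terms, rescale and add noise. This produces labels of $f^{(k)}$ with noise level $\sigma$.

The functions $x_i/2$ are $1/8$-separated, and $\|f^{(k)}-x_{i_k}/2\|\le1/62$. With probability at least $1/2$ the learner has error at most $1/32$, and this identifies $i_k$. By Fano's inequality and the chain rule,
$$L\big(\tfrac12\log m-1\big)\le\tfrac B2\log\big(1+\sigma^{-2}32^{2L}\big).$$
Letting $L\to\infty$ gives $B\ge(\log m-2)/10$.

### E.2 An active learner

It suffices to achieve mean squared error $O(\rho^2)$ with $C(\rho)\log m/\log(1/\sigma)$ queries, for every $\rho\in(0,1)$. Errors are bounded by 2, so this gives any target risk in $L_p$.

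We may work on the solid cube. Indeed, a function on the grid extends to the cube with the same Lipschitz constant and bound. Rounding the queries to the grid changes the law of the transcript by $o(1)$ in total variation as the mesh tends to zero. The output is then averaged over cells.

We use Theorem 1.1 of Austin (2016), in the following form. *For each $\eta>0$ there is $J(\eta)\ge1$ such that, for every $m$ and every 1-Lipschitz $f$ on $([0,1]^m,\ell_\infty)$, some set $I$ of at most $J(\eta)$ coordinates satisfies $\|f-f_I\|_{L_2}\le\eta$.* Here $f_I=\mathbb E[f\mid x_I]$, which is again 1-Lipschitz. The theorem is stated there in $L_1$, which is equivalent by boundedness.

For a set $G$ of coordinates, let $\operatorname{Inf}(G)$ be the mean squared change in $f$ when those coordinates are resampled. Put $\kappa=\rho^2/J(\rho)$, and call $i$ *heavy* if $\operatorname{Inf}(\{i\})\ge\kappa$. We record two facts.

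- By the Hoeffding decomposition, $\operatorname{Inf}$ is monotone, and $\|f-f_I\|_{L_2}^2\le2\rho^2$ whenever $I$ contains all heavy coordinates.
- At most $J_1=J(\sqrt\kappa/4)$ disjoint sets have influence at least $\kappa/2$, because each must meet Austin's set for accuracy $\sqrt\kappa/4$.

Put $\theta=\kappa/4$ and $\delta=\sqrt\sigma$. We take $\sigma$ small in terms of $\rho$, and then $\eta$ small in terms of both. Let $I'$ be Austin's set for accuracy $\eta$.

**Step 1: isolation.** As in Indyk et al. (2011), hash the coordinates into buckets. With $\lceil J(\eta)^2/\rho^2\rceil$ random buckets, the elements of $I'$ are separated with probability at least $1-\rho^2$.

Estimate the influences of all buckets within $\kappa/4$, with probability at least $1-\rho^2$. The number of queries needed does not depend on $m$. Keep the buckets whose estimate is at least $3\kappa/4$. On success they contain all heavy coordinates, and there are at most $J_1$ of them. If there are more, stop.

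**Step 2: freezing.** Let a heavy coordinate $i$ lie in the bucket $G$. Its influence on $f_{I'}$ is at least $\kappa/2$, so $G\cap I'=\{i\}$. Fix the coordinates outside $G$ at random. Then $f_{I'}$ becomes a 1-Lipschitz function $\phi(x_i)$.

The oscillation of $\phi$ is at most 1 and has mean square at least $\kappa/2$. So it is at least $\theta$ with probability at least $\theta$. Call the freezing *good* if, in addition, $|f-f_{I'}|\le\delta/8$ on all but a fraction $\theta/64$ of the fiber. By Markov's inequality, it is good with probability at least $\theta/2$ when $\eta$ is small.

**Step 3: identification.** Query $T$ uniform points $x^1,\dots,x^T$ of the fiber, with answers $y_t$. Let $\Psi$ be a finite $\delta/4$-net, in the uniform norm, of the 1-Lipschitz maps $[0,1]\to[-1,1]$. Accept $j\in G$ if some $\psi\in\Psi$ satisfies $|y_t-\psi(x^t_j)|\le\delta/2$ for all but $\theta T/16$ indices $t$. Return one accepted coordinate, if there is any.

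Suppose that the freezing is good. Then $\mathbb P(|y_t-\phi(x_i^t)|>\delta/4)\le\theta/32$. So with probability tending to 1 as $T\to\infty$, there are at most $\theta T/16$ such indices. In that case $i$ is accepted. Also, every accepted $j$ satisfies $|\phi(x_i^t)-\psi(x_j^t)|\le\delta$ for some $\psi$ and all but $\theta T/8$ indices.

Call a value $w$ *light* for $\psi$ if $\mathbb P(|\psi(U)-w|\le\delta)\le\sqrt\delta$ for uniform $U$. This probability integrates to $2\delta$ over $w$, so the other values have Lebesgue measure at most $2\sqrt\delta$. A 1-Lipschitz map does not increase measure. Hence $\phi(U)$ is light with probability at least $\theta-2\sqrt\delta\ge\theta/2$. With probability tending to 1, for every $\psi\in\Psi$ at least $\theta T/4$ of the values $\phi(x_i^t)$ are light.

A coordinate $j\ne i$ is independent of these values, and to be accepted it must match at least $\theta T/8$ light ones. The probability that some $j\neq i$ does so is at most
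$$m\,|\Psi|\,2^T\sigma^{\theta T/32}.$$
Take $T=\lceil128\log m/(\theta\log(1/\sigma))\rceil$. If $\sigma^{\theta/64}\le1/2$, the bound is at most $|\Psi|/m$. Thus $i$ is returned with probability tending to 1 as $m\to\infty$, uniformly in $f$.

**Step 4: estimation.** Repeat Steps 2 and 3 for each kept bucket, $C(\rho)$ times. With probability $1-O(\rho^2)$, the set $I$ of returned coordinates contains every heavy one. Its size is at most $C(\rho)$. A histogram of uniform random queries estimates $f_I$ with mean squared error $\rho^2$, at a cost independent of $m$.

For large $m$ the total is at most $C(\rho)\log m/\log(1/\sigma)$ queries. Together with Section E.1, this proves the theorem. ∎

## Appendix F. Proof of Theorem 5.1

Throughout this appendix, $p=1$.

**Lemma F.1.** *Some set $S$ with $|S|\le16n$ satisfies $\|d(\cdot,S)\|\le320\,e_n\ln(10N)$.*

*Proof.* Put $t=e_n/n$. We first show that, for nonnegative $\phi_i\in2\mathcal F$ with disjoint supports,
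$$\max_i\|\phi_i\|\le2t\quad\Longrightarrow\quad w:=\sum_i\|\phi_i\|\le16e_n.\tag{9}$$
All signed sums of the $\phi_i$ lie in $4\mathcal F$. For a fixed center, one of the two signs of $\phi_i$ incurs error at least $\|\phi_i\|$ on its support. By Hoeffding's inequality, a ball of radius $w/4$ contains a fraction at most $e^{-w/(16t)}$ of the sign patterns. If $w>16e_n$, then $2^n$ such balls cover all the patterns. This gives $1\le2^ne^{-n}$, a contradiction.

Let $S\neq\emptyset$ minimize $\|d(\cdot,S)\|+t|S|$, and write $r=d(\cdot,S)$. If $|S|\ge2$, the functions $d(\cdot,S\setminus\{s\})-r$ for $s\in S$ have disjoint supports and norms at least $t$. Scaling them to norm $t$ and applying (9) gives $|S|\le16n$.

Adding a point $z$ to $S$ lowers $r$ by at least $r(z)/2$ on the ball $B_z$ of radius $r(z)/4$ around $z$. Hence $r(z)\mu(B_z)\le2t$.

We now use the exponential shifts of Miller et al. (2013). Let $\Lambda=4\ln(10N)$, and let $\xi_z$ be independent standard exponential variables. Put
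$$v_z(x)=\frac{r(z)\xi_z}\Lambda-d(x,z),\qquad G_z=\Big(v_z-\max\big\{0,\max_{z'\ne z}v_{z'}\big\}\Big)_+,\qquad\phi_z=\min\{G_z,r(z)/\Lambda\}.$$
The functions $\phi_z$ lie in $2\mathcal F$ and have disjoint supports. With probability at least $0.9$, all $\xi_z$ are at most $\Lambda/4$. On that event $\phi_z$ is supported in $B_z$, so (9) applies.

For $x\notin S$, almost surely exactly one $z$ has $G_z(x)>0$. By memorylessness, it satisfies $G_z(x)\ge r(z)/\Lambda$ with probability $1/e$. So with probability at least $1/e-0.1>1/4$, both events hold, and then $\phi_z(x)=r(z)/\Lambda\ge4r(x)/(5\Lambda)$. Taking expectations in (9) gives $\|r\|/(5\Lambda)\le16e_n$. ∎

*Proof of Theorem 5.1.* Since $b/2\ge16n$, the lemma gives $\|d(\cdot,S_0)\|\le Ce_n\log(2N)$.

Consider the priors on $(f,y)$ with $\mathbb E|y(x)-f(x)|\le\eta_0$ for all $x$. They form a convex, weakly compact set. Fix one. Add Gaussian noise of mean absolute value $\varepsilon e_n$ to obtain $Y$, and put $\rho=(1+\varepsilon)e_n+\eta_0$. We simulate the procedure of Lemma C.2, starting from the data $Y|_{S_0}$.

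Apply (3) to the nearest-neighbor predictor on $S_0$. In every round this gives $a(x)\le2(d(x,S_0)+\rho)$. Since $R>\varepsilon\rho$,
$$\nu\le\Gamma q,\qquad\Gamma=C\varepsilon^{-1}\log(2N).$$
We can therefore produce samples from $\nu$ by rejection sampling from $q$.

Let $\theta=\varepsilon/(C_1+1)\le1/16$. To a round that needs at most $T$ points, assign $\lceil\Gamma T/\theta\rceil$ fresh draws. They yield $T$ accepted points except with probability at most $\theta$. This event is independent of the labels and of the accepted locations. On failure, predict $\bar f$.

In a halving round, the error is now at most $3R/16+\theta R\le R/4$. So $R$ still halves, by (3). In the final round, failure adds at most $\theta(R+\rho)\le\varepsilon\rho$ to the error.

The Bayes error is thus at most $(1+O(\varepsilon))(e_n+\eta_0)$, using $(2/\varepsilon)^Cn\log(2N)$ draws. Apply the minimax theorem to the reconstruction rules for this fixed design, and rescale $\varepsilon$. ∎
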